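\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf Global Solutions to Quadratic Minimization over Many Spheres:\\
Sharp Perturbation Thresholds for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic minimization over one sphere has no duality gap, and an arbitrarily small change of the linear term removes the hard case. This paper examines how far these facts extend to a product of $m$ spheres of radius $\sqrt k$ in $\R^k$. The quadratic term is a Gaussian orthogonal ensemble matrix of order $n=mk$. The linear term is independent of it and has blocks of equal length $h\sqrt k$. All conclusions hold with probability tending to one.

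If $m=o(n^{1/3})$, the canonical (Lagrangian) dual has a critical point with positive definite Lagrangian Hessian, however small $h>0$ is. If $m\gg n^{1/3}(\log n)^{2/3}$ and $k+h\to\infty$, there is a sharp threshold. Such a point exists when
\[
kh^4\ge 4+\ve\quad\text{and}\quad k\bigl(h^2/2+\log(kh^2)\bigr)\ge(1+\ve)\log m ,
\]
and the duality gap is positive when either inequality is reversed, with $-\ve$ in place of $\ve$. In particular, the critical size is $\sqrt2\,k^{-1/4}$ for $\log n\le k\ll(n/\log n)^{2/3}$.

\medskip
\noindent{\bf Keywords:} quadratic minimization; product of spheres; canonical duality; perturbation method; random matrices

\noindent{\bf AMS Subject Classification:} 90C20; 90C26; 90C46; 60B20
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\[
(\calP)\qquad \min\ P(x)=x^TQx-2f^Tx\qquad\text{s.t.}\quad x\in\calX ,
\]
where $Q$ is a symmetric matrix of order $n=mk$ and
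\[
\calX=\bigl\{x=(x_1,\dots,x_m)\ \big|\ x_i\in\R^k,\ \|x_i\|^2=k,\ i=1,\dots,m\bigr\}.
\]
Many spherical constraints appear in limit analysis, where the von Mises condition bounds the stress at each material point \cite{Gao}. Chen and Gao \cite{CG} give this as their motivation for studying a single constraint. The case $k=1$ is binary quadratic programming.

For $m=1$, $(\calP)$ is the boundary form of the trust region subproblem, which has no duality gap \cite{MS,BT}. It is solved by maximizing a concave function of one multiplier, except in the hard case, where the Hessian of the Lagrangian is singular at the solution. Chen and Gao \cite{CG} characterize the existence of a dual critical point with positive definite Hessian. They restore this \emph{existence condition} by an arbitrarily small change of $f$ along the lowest eigenvectors of $Q$, and they test the method on large random matrices. Any direction not orthogonal to those eigenvectors restores the condition as well.

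For the application one wants to know how many spheres such a method can handle, and how large the linear term must then be. We answer these questions for the following random data:
\begin{equation}\label{model}
\begin{gathered}
Q_{jl}\ (j\le l)\ \text{are independent},\qquad Q_{jl}\sim N\bigl(0,(1+\delta_{jl})/n\bigr),\\
f=h\sqrt n\,\hat f,\qquad h\ge0,\qquad \hat f\ \text{is fixed},\qquad \|\hat f_i\|^2=1/m .
\end{gathered}
\end{equation}
Thus $Q$ belongs to the Gaussian orthogonal ensemble (GOE), with limiting spectrum $[-2,2]$. The vector $f$ may be read as a load, or as a perturbation of the homogeneous problem chosen without looking at $Q$.

Several earlier results concern exactness of the Lagrangian, or semidefinite, relaxation for random data. Burer and Ye \cite{BY} treat a different family of instances. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} use GOE data and keep the number of constraints fixed. In synchronization problems, exactness comes from a planted rank-one term in $Q$: Bandeira \cite{Ba} found the sharp threshold for signs, and Zhong and Boumal \cite{ZB} proved a nearly optimal bound for phases. For $k=1$ and $f=0$, the value of the relaxation was found by Montanari and Sen \cite{MoS}.

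The effect of a linear term on the number of critical points was studied by Fyodorov and Le Doussal \cite{FL} for one sphere, and by Huang and Sellke \cite{HS} for a fixed number of spheres. For the related vector spin glass with $k$ components, physics predicts a transition at a field of order $k^{-1/2}$ \cite{SY}. We know of no earlier result that locates the onset of strong duality for \eqref{model} when $m$ and $k$ both grow.

We prove two theorems. Theorem \ref{th:few} shows that the one-sphere picture persists for $m=o(n^{1/3})$. Theorem \ref{th:main} shows that it breaks down for $m\gg n^{1/3}(\log n)^{2/3}$, and gives the sharp threshold stated in the abstract under the assumption $k+h\to\infty$. The threshold has two parts because the Hessian can lose definiteness in two ways: through the edge of its spectrum, or through one block with an unusually small multiplier.

The second proof counts critical points by the Kac--Rice formula, after subtracting a common reaction term from the multipliers. This device comes from spin glass theory; see Bray and Moore \cite{BM} and, for a rigorous use, Fan, Mei and Montanari \cite{FMM}. Estimates accurate to a factor $e^{o(n)}$ would not suffice here, and we work with bounds accurate to a power of $n$.

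Section \ref{se:dual} recalls the dual problem and compares $(\calP)$ with the one-sphere problem. Section \ref{se:few} treats few spheres. Section \ref{se:mult} bounds the distribution of the multipliers, and Section \ref{se:pert} proves the threshold. Examples and concluding remarks follow.

\paragraph{Notation.}
We let $n\to\infty$, with $m,k,h$ depending on $n$. ``Whp'' means with probability tending to one, and $X=O_P(a)$ means that $X/a$ is tight. The letters $c,C$ denote positive constants. For vectors in $\R^m$, the symbols $\av{\cdot}$, $\var$ and $\cov$ denote the average, variance and covariance of the entries. We put $H=\sqrt{1+h^2}$.

The letter $W$ denotes a matrix of order $N\le n$ with entries distributed as in \eqref{model}. For fixed $A$, each extreme eigenvalue of $A+W$ exceeds its mean by $t$, or falls below it by $t$, with probability at most $e^{-nt^2/4}$. In particular, $\Pr(\|W\|>3)\le2e^{-n/4}$. For Gaussian concentration and the inequalities of Sudakov--Fernique and Chevet, see \cite{AT,Ve}.

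\section{Canonical dual problem}\label{se:dual}

For $\sigma\in\R^m$ let $D(\sigma)=\mathrm{diag}(\sigma_1I_k,\dots,\sigma_mI_k)$ and $G(\sigma)=Q+D(\sigma)$. For quadratic problems the canonical dual coincides with the Lagrangian dual (see \cite{Za}):
\[
(\calP^d)\qquad\max\Bigl\{P^d(\sigma)=-f^TG(\sigma)^\dagger f-k\sum_i\sigma_i\ \Big|\ \sigma\in\calS^+\Bigr\}.
\]
Here $\calS^+$ is the set where $G(\sigma)\succeq0$ and $f$ lies in the range of $G(\sigma)$. Each global minimizer $x$ of $(\calP)$ has a unique multiplier vector $\sigma$ with $G(\sigma)x=f$. We say that the \emph{existence condition} holds if $P^d$ has a critical point with $G(\sigma)\succ0$. The following facts are standard.

\begin{theorem}[\textbf{Complementary-Dual Principle}]\label{th:dual}
\mbox{}
\begin{enumerate}
\item[(a)] $(\calP^d)$ has a maximizer $\sigma^*$ with the following property. The set $\{x\mid\|x\|^2=n,\ G(\sigma^*)x=f\}$ carries a probability distribution under which each $\|x_i\|^2$ has mean $k$ and $P(x)$ has mean $P^d(\sigma^*)$.
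\item[(b)] $P^d(\sigma^*)\le\min_\calX P$, with equality if and only if the multiplier vector of some global minimizer satisfies $G(\sigma)\succeq0$.
\item[(c)] The existence condition holds if and only if such a multiplier vector satisfies $G(\sigma)\succ0$. Then $G(\sigma)^{-1}f$ is the only global minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\sum_i\delta_i=0$ put $\Omega(\delta)=\min_{\|x\|^2=n}\{P(x)+x^TD(\delta)x\}$. By strong duality on one sphere, $\Omega(\delta)=\max_sP^d(\delta+s\mathbf1)$, and every minimizer satisfies $G(\delta+s\mathbf1)x=f$ at an optimal $s$. The function $\Omega$ is concave. Supporting $x$ on the block with the least $\delta_i$ shows that $\Omega\to-\infty$ as $\|\delta\|\to\infty$. At a maximizer of $\Omega$, Danskin's theorem places $0$ in the convex hull of the vectors $(\|x_i\|^2-k)_i$, where $x$ runs over the minimizers. This proves (a).

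Parts (b) and (c) follow from the identity
\[
P(x)-P^d(\sigma)=(x-G^\dagger f)^TG\,(x-G^\dagger f)\qquad(x\in\calX,\ \sigma\in\calS^+)
\]
and from $\partial P^d/\partial\sigma_i=\|(G^{-1}f)_i\|^2-k$.
\end{proof}

The next lemma shows that the multipliers are nearly equal on average.

\begin{lemma}[\textbf{Comparison with One Sphere}]\label{le:one}
Under \eqref{model}, $\var(\sigma)=O_P(1/k)$, uniformly over $\sigma^*$ and the multiplier vectors of all global minimizers. Moreover,
\[
-\frac1{2n}\min_\calX P=H+O_P\Bigl(\frac1{kH}+\frac1{\sqrt n}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $x^0$ minimize $P$ on the sphere $\|x\|^2=n$, with a random sign if $h=0$. Let $\sigma_0$ be its multiplier and $G_0=Q+\sigma_0I\succeq0$. On this sphere,
\[
P(x)-P(x^0)=(x-x^0)^TG_0(x-x^0).
\]
Assume $\|Q\|\le3$, and write $x^0=p+q$ with $p$ parallel and $q$ orthogonal to $\hat f$. From $\sigma_0x^0=f-Qx^0$ we get $\bigl||\sigma_0|-h\bigr|\le3$, and hence $\|G_0\|\le CH$ and $\|q\|\le C\sqrt n/H$.

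Given $\|Q\|$ and $p$, the direction of $q$ is uniform in $\hat f^\perp$. So both terms of
\[
\|x^0_i\|^2-k=2p_i^Tq_i+\bigl(\|q_i\|^2-\|q\|^2/m\bigr)
\]
have conditional second moment at most $Ck\|q\|^2/n$. It follows that
\[
\mathrm{dist}(x^0,\calX)^2\le\frac1k\sum_i(\|x_i^0\|^2-k)^2=O_P(m/H^2),
\qquad
\min_\calX P-P(x^0)=O_P(m/H).
\]
If $\|x\|^2=n$ and $G(\sigma)x=f$, then
\[
\sum_i(\sigma_i-\sigma_0)^2\|x_i\|^2=\|G_0(x-x^0)\|^2\le\|G_0\|\,\bigl(P(x)-P(x^0)\bigr).
\]
Apply this to a global minimizer, or average it over the distribution in Theorem \ref{th:dual}(a). In both cases $k\sum_i(\sigma_i-\sigma_0)^2=O_P(m)$, which is the first claim.

It remains to estimate
\[
V=-\frac{P(x^0)}{2n}=\max_{\|v\|=1}\{h\hat f^Tv-v^TQv/2\}.
\]
Its variance is at most $1/n$. The Sudakov--Fernique inequality gives $\E V\le\E\|h\hat f+\xi\|\le H$, where $\xi\sim N(0,I/n)$.

For a lower bound, tridiagonalize $Q$ starting from $\hat f$ \cite{DE}. The diagonal entries are centered. The $j$th off-diagonal entry may be taken as $-n^{-1/2}$ times a chi variable with $n-j$ degrees of freedom, so its mean is at most $-1+(j+1)/n$. Use the unit vector with entries proportional to $\beta^{j-1}$, where $\beta=\min\{1/H,\,1-n^{-1/2}\}$. It gives
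\[
\E V\ge h\sqrt{1-\beta^2}+\beta-Cn^{-1/2}\ge H-C'n^{-1/2}.\qedhere
\]
\end{proof}

\section{Existence condition for few spheres}\label{se:few}

\begin{theorem}[\textbf{Existence Condition}]\label{th:few}
Assume \eqref{model} and $m=o(n^{1/3})$. For any sequence $h\ge0$, whp there is no duality gap. For any sequence $h>0$, whp the existence condition holds.
\end{theorem}

The optimal multipliers depend on $Q$, so we need an estimate that is uniform in them.

\begin{lemma}\label{le:haar}
Let $O$ be a Haar orthogonal matrix of large order $n=mk$, where $k\ge\log m$. Let $A,B$ be fixed matrices with $n$ rows. With the supremum taken over $\sum_i\delta_i=0$, $\|\delta\|\le1$, we have
\[
\E\sup_\delta\|A^TO^TD(\delta)OB\|\le\frac Cn\Bigl(\|A\|_F\|B\|_F+\sqrt k\,\|A\|_F\|B\|+\sqrt k\,\|A\|\|B\|_F+\sqrt n\,\|A\|\|B\|\Bigr).
\]
\end{lemma}

\begin{proof}
Write a standard Gaussian matrix as $\Gamma=OL$, where $L=(\Gamma^T\Gamma)^{1/2}$ is independent of $O$. By invariance, $\E[LML]=c_nM$ for every traceless symmetric $M$. Here
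\[
c_n=\E[L_{11}L_{22}+L_{12}^2]\ge\frac{\E(\tr L)^2-n^2}{n^2}\ge cn,
\]
because $\tr L\ge\tr L^2/\|L\|$. By Jensen's inequality we may therefore replace $O^TDO$ by $(C/n)\Gamma^TD\Gamma$.

This matrix has mean zero, so subtracting an independent copy can only increase the expectation. The difference equals $X^TDY+Y^TDX$, where $X,Y=(\Gamma\pm\Gamma')/\sqrt2$ are independent. Thus it suffices to bound $\E\sup_\delta\|A^TX^TDYB\|$.

Chevet's inequality in $X$ bounds this by
\[
C\|A\|_F\,\E\max_i\|Y_iB\|+C\|A\|\,\E\sup_\delta\|B^TY^TD\xi\| .
\]
Here $Y_i$ is the $i$th block of rows of $Y$, and $\xi$ is a standard Gaussian vector. The first expectation is at most $C(\|B\|_F+\sqrt k\|B\|)$. The set $\{D(\delta)\xi\}$ has radius at most $\max_i\|\xi_i\|$ and Gaussian width at most $\|\xi\|$. So Chevet's inequality in $Y$ bounds the second expectation by $C(\sqrt k\|B\|_F+\sqrt n\|B\|)$.
\end{proof}

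\begin{proof}[Proof of Theorem \ref{th:few}]
Fix $K$. We claim that whp the following holds for all $\delta$ with $\sum_i\delta_i=0$ and $\|\delta\|\le K\sqrt{m/k}$: the least eigenvalue of $Q+D(\delta)$ is simple, and its eigenvector is not orthogonal to $\hat f$.

The theorem follows from this claim. By Lemma \ref{le:one}, $\delta=\sigma^*-\av{\sigma^*}\mathbf1$ is such a vector with probability close to one when $K$ is large. If $h>0$, then $G(\sigma^*)$ is nonsingular, since $f$ lies in its range. If $h=0$, its kernel is a line. In either case the distribution in Theorem \ref{th:dual}(a) is carried by one point, up to sign. That point belongs to $\calX$.

To prove the claim, let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $Q$. Let $u$ be a unit eigenvector for $\lambda_1$, and put $R=(Q-\lambda_1I)^\dagger$. We use two known facts.
\begin{itemize}
\item The pair $n^{2/3}(\lambda_1+2,\lambda_2+2)$ converges in law to a pair of almost surely distinct numbers \cite{RRV}.
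\item The expected spectral distribution function of $Q$ is uniformly within $C/n$ of the semicircle law \cite{TTK}. Hence $\E\#\{j\mid\lambda_j\le-2+t\}\le C(1+nt^{3/2})$ for $t\ge0$.
\end{itemize}
The first gives $(\lambda_j-\lambda_1)^{-1}=O_P(1)/\max\{\lambda_j+2,n^{-2/3}\}$, uniformly in $j\ge2$. Summing with the help of the second, we obtain
\[
\|R\|=O_P(n^{2/3}),\qquad\tr R=O_P(n),\qquad\tr R^2=O_P(n^{4/3}).
\]

Rotations within the blocks preserve the law of $Q$ and commute with $D=D(\delta)$. We may therefore take $\hat f_i=\xi_i/(\sqrt m\|\xi_i\|)$, where $\xi\sim N(0,I/n)$ is independent of $Q$. Put $z=\hat f-\xi$ and $v=R\xi$. Then $\|z\|=O_P(k^{-1/2})$ and $\|v\|=O_P(n^{1/6})$.

Write $Q=O\Lambda O^T$. The Haar matrix $O$ is independent of $(\Lambda,O^T\xi)$, so Lemma \ref{le:haar} applies conditionally on this pair. Since $n^{2/3}/k\to0$, it gives, uniformly in $\delta$,
\begin{gather*}
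\|R^{1/2}DR^{1/2}\|=O_P\bigl(\sqrt{m/k}+n^{1/3}/\sqrt k+n^{2/3}/k\bigr)=o_P(1),\\
\|R^{1/2}Dy\|=O_P(\|y\|/\sqrt k),\qquad|u^TDy|=O_P(\|y\|/k)\qquad\text{for }y=u,v .
\end{gather*}

Let $\lambda_1+\ell$ be the least eigenvalue of $Q+D$, so that $\ell\le u^TDu$. Let $B$ be the compression of $Q+D-(\lambda_1+\ell)I$ to $u^\perp$. Whp $B\succeq\frac12(Q-\lambda_1I)$. The eigenvalue is then simple, with eigenvector $u_\delta=u-B^\dagger Du$, and
\[
\ell=u^TDu-u^TDB^\dagger Du=O_P(1/k).
\]
From $B^\dagger=R-B^\dagger(D-\ell I)R$ and $B^\dagger\preceq2R$ we get
\[
\xi^Tu_\delta-\xi^Tu=-u^TDv+u^TDB^\dagger(D-\ell I)v=O_P(n^{1/6}/k)=o_P(n^{-1/2}).
\]
Since $z$ is independent of $Q$, we also have
\[
|z^Tu_\delta|\le|z^Tu|+2\|R^{1/2}z\|\,\|R^{1/2}Du\|=O_P(1/k)=o_P(n^{-1/2}).
\]
Finally, $\sqrt n\,\xi^Tu$ is standard normal. So whp $\hat f^Tu_\delta\ne0$ for all the $\delta$ considered.
\end{proof}

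\section{Distribution of the multipliers}\label{se:mult}

For a symmetric matrix $A$ of order $N\le n$ and $s<\lambda_{\min}(A)$, define
\[
g_A(s)=\frac1n\tr(A-sI)^{-1},\qquad\Phi_A(s)=\log\det(A-sI)+\frac{ns^2}2 .
\]
Then $\Phi_A'(s)=n(s-g_A(s))$, which is a concave function of $s$.

\begin{lemma}[\textbf{Determinant Bound}]\label{le:det}
If $s<\lambda_{\min}(A)$ and $\kappa=g_A'(s)<1$, then
\[
\bigl(\E\det(A+W)^2\bigr)^{1/2}\le(1-\kappa)^{-3/2}e^{\Phi_A(s)} .
\]
\end{lemma}

\begin{proof}
We may take $A$ diagonal. Let $\xi$ be standard normal. For diagonal $M$, only products of disjoint transpositions contribute to $\E\det(M+W)$. Counting them gives
\[
U(M):=\E\det(M+W)=\E\det(M+\mathrm i\xi n^{-1/2}I).
\]
Both sides are orthogonally invariant polynomials, so this holds for all complex symmetric $M$.

Let $Z=(W'+\mathrm iW'')/\sqrt2$, where $W',W''$ are independent copies of $W$. Gaussian convolution sends products of Hermite polynomials in the entries of $W$ to monomials. These monomials, evaluated at $Z$, are orthogonal and have the same norms (the Segal--Bargmann isometry). Hence $\E\det(A+W)^2=\E|U(A+Z)|^2$.

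Shift the contour of the $\xi$-integral by $\mathrm is\sqrt n$ and apply Minkowski's inequality:
\[
\|U(A+Z)\|_{L^2}\le e^{ns^2/2}\,\E_\xi\|\det(M_\xi+Z)\|_{L^2(Z)},\qquad M_\xi=A+(\mathrm i\xi n^{-1/2}-s)I .
\]
The principal minors of $Z$ are mutually orthogonal. One of order $l$ has second moment $n^{-l}\sum_\pi2^{\mathrm{cycles}(\pi)}=(l+1)!/n^l$, where $\pi$ runs over the permutations of $l$ letters. Expanding in these minors gives
\[
\E_Z|\det(M_\xi+Z)|^2\le|\det M_\xi|^2\sum_{l\ge0}(l+1)\kappa^l=\frac{|\det M_\xi|^2}{(1-\kappa)^2}.
\]
It remains to use $|\det M_\xi|\le\det(A-sI)\,e^{\kappa\xi^2/2}$ and $\E e^{\kappa\xi^2/2}=(1-\kappa)^{-1/2}$.
\end{proof}

The next lemma compares a Gaussian integral over a thin shell with its mean. This is the annealed bound familiar from the spherical spin glass \cite{KTJ}.

\begin{lemma}[\textbf{Definiteness Test}]\label{le:edge}
Let $0<s_1<s_2\le3$ and $s_2<\lambda_{\min}(A)$. Suppose that $s\ge g_A(s)$ on $[s_1,s_2]$ and that $g_A'(s_1)\le1-1/n$. Put $\Delta=\Phi_A(s_2)-\Phi_A(s_1)$.
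\begin{enumerate}
\item[(a)] $A+W\succ0$ outside an event of probability at most $Cn^3e^{-\Delta/3}+2e^{-n/4}$.
\item[(b)] If $s_1=g_A(s_1)$ and $\lambda>0$, then $|\log\det(A+W)-\Phi_A(s_1)|\le\lambda$ outside that event and a further one of probability at most $Cn^3e^{-\lambda/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=A+W$ and $\mathcal I(\Sigma)=(2\pi)^{-N/2}\int_\Sigma e^{-v^TMv/2}\,dv$. We have
\[
\log\E e^{-v^TWv/2}=\frac{\|v\|^4}{4n}=\frac{s\|v\|^2}2-\frac{ns^2}4+\frac{(\|v\|^2-ns)^2}{4n}.
\]
Consequently, if $s<\lambda_{\min}(A)$ and $\bigl|\|v\|^2-ns\bigr|\le3$ on $\Sigma$, then
\begin{equation}\label{shell}
\E\,\mathcal I(\Sigma)\le Ce^{-\Phi_A(s)/2}.
\end{equation}

For $t>-\lambda_{\min}(M)$ let $v_t\sim N(0,(M+tI)^{-1})$. The median of $\|v_t\|^2$ decreases continuously from $\infty$ to $0$. Let $t_*$ be the point where it equals $ns_2$. We show that $t_*<0$ outside an event as in (a). This implies $M\succ0$.

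Suppose that $t_*\ge0$ and $\|W\|\le3$. A median is at most twice the mean, so $\lambda_{\min}(M)+t_*\le2/s_2$. Hence $s_2t_*\le11$. For $t_j=j/(ns_2)$, $0\le j\le11n$, concavity of the logarithm gives $\Phi_{A+t_jI}(s_1)\le\Phi_A(s_1)+j$. By Lemma \ref{le:det} and Markov's inequality,
\[
|\det(M+t_jI)|\le\exp\{\Phi_A(s_1)+j+\Delta/3\}\qquad\text{for all these }j,
\]
except with probability $Cn^{5/2}e^{-\Delta/3}$. Monotonicity in $t$ then yields
\begin{equation}\label{detstar}
\det(M+t_*I)\le\exp\{\Phi_A(s_1)+ns_2t_*+1+\Delta/3\}.
\end{equation}

Let $F$ be the distribution function of $\|v_{t_*}\|$ and let $r=\sqrt{ns_2}$. A nonnegative quadratic form $X$ in centered Gaussian variables satisfies
\[
\Pr(X\le\E X/20)\le e\,\E e^{-20X/\E X}\le e/\sqrt{41}<1/2 .
\]
Thus $\E\|v_{t_*}\|^2\le20r^2$, so $F(9r)\ge3/4$, while $F(r)=1/2$. The function $F$ is log-concave by Pr\'ekopa's theorem. It follows that $v_{t_*}$ lies in the shell
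\[
\Sigma=\{v\mid(n-1)s_2\le\|v\|^2\le ns_2\}
\]
with probability at least $c/n$. With \eqref{detstar} this gives
\[
\mathcal I(\Sigma)\ge\frac cn\det(M+t_*I)^{-1/2}e^{(n-1)s_2t_*/2}\ge\frac{c'}n\,e^{-\Phi_A(s_1)/2-\Delta/6}.
\]
By \eqref{shell} at $s=s_2$, this has probability at most $Cne^{-\Delta/3}$. Part (a) is proved.

In (b), the upper bound follows from Lemma \ref{le:det}. If $t_*<0$, then $(\det M)^{-1/2}\le2\,\mathcal I(\|v\|^2\le ns_2)$. By concavity of $\Phi_A'$, the point $s_1$ minimizes $\Phi_A$ on $[0,s_2]$. Covering the ball by $3n+1$ shells and using \eqref{shell}, we find $\E\,\mathcal I(\|v\|^2\le ns_2)\le Cne^{-\Phi_A(s_1)/2}$. Markov's inequality gives the lower bound.
\end{proof}

We return to $(\calP)$. For $(x,\sigma)\in\calX\times\R^m$ define
\[
\mu_i=\frac{f_i^Tx_i}k,\qquad\chi=\frac{\av\sigma-\av\mu}2,\qquad\rho_i=\sigma_i-\chi .
\]
Note that $|\mu_i|\le h$. We use $(x,\rho)$ as coordinates, and then $\chi=\av\rho-\av\mu$. If $G(\sigma)x=f$, then
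\begin{equation}\label{chirho}
\chi=-\frac{x^TQx}{2n},\qquad\av\rho=-\frac{P(x)}{2n}.
\end{equation}

Fix a \emph{level} $a>0$ and put $\tilde\rho_i=\max\{\rho_i,a\}$. For $w<a$ define
\[
g(w)=\Bigl\langle\frac1{\tilde\rho-w}\Bigr\rangle,\qquad\psi(w)=\chi+w-g(w),\qquad\psi_T(w)=\psi(w)+\frac{g(w)}k,\qquad S=\psi_T(0).
\]
Both $\psi$ and $\psi_T$ are concave. The first describes $G(\sigma)$ on the whole space, and the second describes it on the tangent space of $\calX$. Let $\nu_a$ be the product measure
\[
\prod_{i=1}^m(2\pi)^{-k/2}\sqrt k\;\tilde\rho_i^{\,k-1}e^{-\|\rho_ix_i-f_i\|^2/2}\,dx_i\,d\rho_i\qquad\text{on }\calX\times[-5,\infty)^m ,
\]
where $dx_i$ is surface measure (counting measure if $k=1$). On $\{\rho_i\ge a\}$, the $i$th factor is the law of $y_i=\rho_ix_i\sim N(f_i,I_k)$ in polar coordinates.

\begin{proposition}[\textbf{Gaussian Domination}]\label{pr:kr}
Let $\calB\subset\calX\times[-5,\infty)^m$ be a Borel set, and let $w<a$ satisfy $\psi_T'(w)>0$ on $\calB$. For each $(x,\rho)$ let $\calA$ be a set of symmetric operators on $x^\perp$, depending measurably on $(x,\rho)$. Consider the event that some global minimizer of $(\calP)$ has $(x,\rho)\in\calB$ and that the compression of $Q$ to $x^\perp$ lies in $\calA$. Its probability is at most
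\[
\sqrt2\;\nu_a(\calB)\;\sup_\calB\Bigl\{\psi_T'(w)^{-3/2}\exp\Bigl(n\int_0^w\psi_T\Bigr)\Pr(W\in\calA)^{1/2}\Bigr\},
\]
where $W$ has order $n-1$.
\end{proposition}

\begin{proof}
Apply the Kac--Rice formula \cite[Chapter 6]{AW} to the smooth Gaussian field $G(\sigma)x-f$ on $\calX\times\R^m$. Its Jacobian is $k^{m/2}|\det G_T|$, where $G_T$ is the compression of $G(\sigma)$ to the tangent space $T\subset x^\perp$. The vector $Qx$ has the nondegenerate law $N(0,I+xx^T/n)$. It is independent of the compression of $Q$ to $x^\perp$, which is distributed as $W$.

Put $z=D(\rho)x-f$, so that $x^Tz=n\chi$. The field vanishes when $Qx=-z-\chi x$. The density of $Qx$ at this point is
\[
\frac{(2\pi)^{-n/2}}{\sqrt2}\exp\Bigl\{-\frac{\|z+\chi x\|^2}2+\frac{(2n\chi)^2}{4n}\Bigr\}
=\frac{(2\pi)^{-n/2}}{\sqrt2}\,e^{-\|z\|^2/2-n\chi^2/2}.
\]
For fixed $x$ we have $d\sigma=2\,d\rho$. At a minimizer $G_T\succeq0$. So the probability is at most
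\[
\sqrt2\int_\calB(2\pi)^{-n/2}k^{m/2}e^{-\|z\|^2/2-n\chi^2/2}\,\E\bigl[\det G_T;\ G_T\succeq0,\ W\in\calA\bigr]\,dx\,d\rho .
\]
When $G_T\succeq0$, replacing $\rho$ by $\tilde\rho$ can only increase the determinant. Let $A$ be the restriction of $D(\tilde\rho)+\chi I$ to $T$. Then
\[
\Phi_A(\chi+w)=(k-1)\sum_i\log\tilde\rho_i+\frac{n\chi^2}2+n\int_0^w\psi_T,\qquad1-g_A'(\chi+w)=\psi_T'(w).
\]
The Cauchy--Schwarz inequality and Lemma \ref{le:det} finish the proof.
\end{proof}

When $\calA$ is not specified below, it is the set of all operators.

\section{Perturbation threshold}\label{se:pert}

Put $J=k\bigl(h^2/2+\log(kh^2)\bigr)$, with $J=-\infty$ if $h=0$.

\begin{theorem}[\textbf{Sharp Perturbation Threshold}]\label{th:main}
Assume \eqref{model}, fix $0<\ve\le1$, and suppose that
\[
\frac m{n^{1/3}(\log n)^{2/3}}\to\infty,\qquad k+h\to\infty .
\]
\begin{enumerate}
\item[(i)] If $kh^4\ge4+\ve$ and $J\ge(1+\ve)\log m$, then whp the existence condition holds, with all multipliers positive.
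\item[(ii)] If $kh^4\le4-\ve$ or $J\le(1-\ve)\log m$, then whp the duality gap is positive.
\end{enumerate}
\end{theorem}

In (i), the hypothesis on $J$ already forces $k+h\to\infty$. Since the multipliers are positive, $G(\sigma)^{-1}f$ then also minimizes $P$ over the product of balls $\|x_i\|^2\le k$.

\subsection{Preliminary estimates}

We pass to subsequences whenever convenient. Put
\[
\tau=\max\{h^2/H^2,\ k^{-1/2}\}\le1 .
\]
The assumptions give $n\tau^3\ge nk^{-3/2}\gg\log n$ and $k\tau H^2\to\infty$. Let $\omega\to\infty$ sufficiently slowly, and let $\calG$ be the set of $(x,\rho)$ with
\[
\min_i\rho_i\ge-5,\qquad|\chi|\le\frac32,\qquad\var(\rho)\le\frac\omega k,\qquad|\av\rho-H|\le\omega\Bigl(\frac1{kH}+\frac1{\sqrt n}\Bigr).
\]
Whp every global minimizer lies in $\calG$. The last three conditions follow from $\|Q\|\le3$, Lemma \ref{le:one} and \eqref{chirho}. For the first, changing the sign of $x_i$ changes $P$ by $4(x_i^TQ_{ii}x_i+k\sigma_i)\ge0$, where $Q_{ii}$ is the diagonal block. Hence $\sigma_i\ge-3$.

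All sets $\calB$ below are subsets of $\calG$, and all error terms are uniform on them. On $\calG$,
\begin{equation}\label{rhoest}
\av\rho=H(1+o(\tau)),\qquad\var(\rho)=o(\tau H^2).
\end{equation}

Let $p(a)$ be the mass that one factor of $\nu_a$ gives to $\{\rho_i<a\}$. By Stirling's formula, $(2\pi)^{-k/2}\sqrt k\int dx_i$ lies between $e^{-Ck}$ and $e^k$. Therefore
\begin{equation}\label{pa}
p(a)\le e^ka^{k-1}(a+5)\exp\Bigl\{-\frac k2\bigl(h-\max\{a,5\}\bigr)_+^2\Bigr\}.
\end{equation}
The function $H\exp\{H^2/10-(h-H/4-5)_+^2/2\}$ is bounded. So we can fix an absolute constant $c_0\le1/4$ such that
\begin{equation}\label{p0}
p_0:=p(c_0H)\le Ce^{-kH^2/10}.
\end{equation}
The total mass of $\nu_{c_0H}$ is at most $e^{mp_0}$.

Take $a=c_0H$, $|w|\le a/2$ and $j\in\{1,2,3\}$. The function $t\mapsto(\max\{t,a\}-w)^{-j}$ differs from its tangent at $\av\rho$ by at most $C(t-\av\rho)^2/H^{j+2}$. By \eqref{rhoest},
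\[
\av{(\tilde\rho-w)^{-j}}=(H-w)^{-j}(1+o(\tau)).
\]
Thus, for $|w|=o(H)$, we have $g(w)=(1+o(1))/H$ and
\begin{equation}\label{expand}
\begin{aligned}
\psi(w)&=S-\frac{1+o(1)}{kH}+\Bigl(\frac{h^2}{H^2}+o(\tau)\Bigr)w-(1+o(1))\frac{w^2}{H^3},\\
\psi'(w)&=\frac{h^2}{H^2}+o(\tau)-(2+o(1))\frac w{H^3}.
\end{aligned}
\end{equation}

If $kh^4\ge1$, then $\tau/2\le h^2/H^2\le\tau$ and $kh^2\to\infty$. In that case, for large $n$,
\begin{equation}\label{regular}
\tau/4\le\psi'(0)\le\psi_T'(0)\le3\tau,\qquad kH+\log(kh^2)=o(J).
\end{equation}

Call a block \emph{low} if $\rho_i<c_0H$.

\begin{lemma}\label{le:low}
Let $kh^4\ge1$. Whp every global minimizer has the following property.
\begin{enumerate}
\item[(a)] If $kH^2\ge20\log n$, there is no low block.
\item[(b)] If $kH^2<20\log n$, the fraction of low blocks is at most $\alpha=3p_0+(\log n)/m$, which is $o((kH)^{-K})$ for every fixed $K$.
\end{enumerate}
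On the set with this property, \eqref{expand} and \eqref{regular} hold at every level $a\in[1/(100kH),\,c_0H]$, provided $|w|\le a/2$ and $|w|=o(H)$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{pr:kr} with $a=c_0H$ and $w=0$. The supremum is at most $C\tau^{-3/2}\le C\sqrt n$. In (a), the exceptional set has mass at most $(1+p_0)^m-1\le C/n$. In (b), it has mass at most $e^{-\alpha m}(1+ep_0)^m\le1/n$. Lowering the level affects only the low blocks. It therefore changes $\av{(\tilde\rho-w)^{-j}}$ by nothing in case (a), and by at most $\alpha(2/a)^j=o(\tau H^{-j})$ in case (b).
\end{proof}

When $kh^4\ge1$, we add the property in Lemma \ref{le:low} to the definition of $\calG$.

\subsection{Proof of part (i)}

Put $\eta=\ve/100$. We first choose a scale $b\to0$, and write $\Lambda=k\tau Hb$.
\begin{itemize}
\item If $kh^4$ is bounded, then $h\to0$ and $\tau\sim h^2$. Take $b=h^2/2$. Then $1\le\Lambda\le C$.
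\item If $kh^4\to\infty$, then $k\tau^2H\to\infty$. Take $b=o(\tau)$ with $\Lambda\to\infty$ and $n\tau b^2\gg\log n$. If $kH^2<20\log n$, the last requirement is automatic, and we let $\Lambda$ grow so slowly that $k\log\Lambda=o(J)$.
\end{itemize}
In both cases $n\tau b^2\gg\log n$. We use the level $a=2b$ throughout.

\medskip\noindent
\emph{1) Whp all $\rho_i\ge2b$.}
This follows from Lemma \ref{le:low} if $kH^2\ge20\log n$. Otherwise, use $b\le\Lambda H/(kh^2)$ in \eqref{pa}. With \eqref{regular} this gives
\[
\log p(a)\le-(k-1)\log(kh^2)-kh^2/2+O(kH+k\log\Lambda)=-(1+o(1))J .
\]
By Proposition \ref{pr:kr} with $w=0$, the exceptional probability is at most $C\tau^{-3/2}\{(1+p(a))^m-1\}$. It tends to zero, because $\tau^{-3/2}\le k=e^{o(J)}$ and $J\ge(1+\ve)\log m$.

From now on all $\rho_i\ge a$. On this set $\nu_a$ is dominated by the law of $y\sim N(f,I)$.

\medskip\noindent
\emph{2) Whp $S\ge-\eta\tau b$.}
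Suppose $S<-\eta\tau b$, and take $w=\eta b/3$. By concavity and \eqref{regular},
\[
\int_0^w\psi_T\le wS+3\tau w^2/2\le-\eta^2\tau b^2/6 .
\]
Also $\psi_T'(w)\ge\tau/4$, by \eqref{expand}. Proposition \ref{pr:kr} shows that this case has vanishing probability.

\medskip\noindent
\emph{3) Whp}
\begin{equation}\label{muest}
\cov(\rho,\mu)=o(\tau h^2),\qquad\av\mu=\frac{h^2}H(1+o(\tau)).
\end{equation}
Put $\zeta_i=\rho_i\mu_i-h^2=f_i^T(y_i-f_i)/k$. Under the Gaussian law these are independent $N(0,h^2/k)$ variables. Let $\Theta=kh^3/H$. Then $\Theta\to\infty$ and $\tau^{-1/2}\le C\Theta$, and we may assume $\omega=o(\Theta)$.

The event $\av{\zeta^2}>\Theta h^2/k$ has Gaussian probability at most $e^{-\Theta/4}$. Since $nh^2\tau^2\gg\log n$, we also have $\av\zeta=o(\tau h^2)$ outside Gaussian probability $1/n$. Both probabilities are $o(\tau^{3/2})$, so Proposition \ref{pr:kr} with $w=0$ excludes both events.

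Now consider the identity
\[
\av\rho\,\mu_i=h^2+\zeta_i-(\rho_i-\av\rho)\mu_i .
\]
It gives $\av\rho\sqrt{\var(\mu)}\le\av{\zeta^2}^{1/2}+h\sqrt{\var(\rho)}$, and hence
\[
|\cov(\rho,\mu)|\le\frac{Ch}{kH}\bigl(\sqrt{\omega\Theta}+\omega\bigr)=o(\tau h^2).
\]
Averaging the same identity gives the second half of \eqref{muest}.

\medskip\noindent
\emph{4) Reduction to $x^\perp$.}
We have $G(\sigma)x=f$ and $f^Tx=n\av\mu>0$. Let $A$ be the compression of $D(\sigma)-ff^T/(f^Tx)$ to $x^\perp$. By the Schur complement test, $G(\sigma)\succ0$ if and only if $A$ plus the compression of $Q$ is positive definite. We claim that
\begin{equation}\label{spike}
A\succeq(\chi+b)I .
\end{equation}
Put $q_i=\|f_i-\av\mu x_i\|^2/k=h^2-2\av\mu\mu_i+\av\mu^2$, so that $0\le q_i\le4h^2$. For $v\perp x$, the Cauchy--Schwarz inequality gives
\[
(f^Tv)^2=\bigl((f-\av\mu x)^Tv\bigr)^2\le n\Bigl\langle\frac q{\rho-b}\Bigr\rangle\,v^T(D(\rho)-bI)v .
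\]
So it suffices to prove $\av{q/(\rho-b)}\le\av\mu$. With $r=\av\rho-b$,
\[
\Bigl\langle\frac q{\rho-b}\Bigr\rangle=\frac{h^2-\av\mu^2}r+\frac{2\av\mu\cov(\rho,\mu)}{r^2}+\frac1{r^2}\Bigl\langle\frac{q\,(\rho-\av\rho)^2}{\rho-b}\Bigr\rangle .
\]
In the last term, blocks that are not low contribute $O(h^2\var(\rho)/H^3)$. Low blocks, if there are any, contribute $O(h^2\alpha/b)$. Both amounts are $o(\tau h^2/H)$, and so is the middle term. By \eqref{rhoest} and \eqref{muest},
\[
\frac1{\av\mu}\Bigl\langle\frac q{\rho-b}\Bigr\rangle=\frac1{H(H-b)}+o(\tau)\le1-\frac\tau4
\]
for either choice of $b$. This proves \eqref{spike}.

\medskip\noindent
\emph{5) Definiteness.}
If $kh^4$ is bounded, then \eqref{expand} reads
\[
\psi(w)=S+\frac{h^4}4-\frac1k-(w-b)^2+o(h^4)\qquad(0\le w\le b),
\]
and $h^4/4-1/k\ge\ve h^4/20$. If $kh^4\to\infty$, it gives $\psi(w)\ge S+\tau w/2-o(\tau b)$. By step 2 and \eqref{expand}, in both cases
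\[
\psi\ge\eta\tau b\quad\text{on }[(1-2\eta)b,\,b],\qquad\psi'((1-2\eta)b)\ge\eta\tau .
\]
Put $s_1=\chi+(1-2\eta)b$ and $s_2=\chi+(1-\eta)b$. Interlacing gives $\lambda_j(A)\ge\lambda_{j-1}(D(\sigma))$ for $j\ge2$, and \eqref{spike} bounds $\lambda_1(A)$. For $s=\chi+w\in[s_1,s_2]$ it follows that
\[
g_A(s)\le g(w)+\frac1{n\eta b},\qquad g_A'(s)\le g'(w)+\frac1{n\eta^2b^2}.
\]
These corrections are $o(\tau b)$ and $o(\tau)$ respectively. In particular $s_1>g_A(s_1)>0$, and Lemma \ref{le:edge}(a) applies with $\Delta\ge n\eta^2\tau b^2/2\gg\log n$.

Finally, apply Proposition \ref{pr:kr} with $w=0$ and $\calA=\{W\mid A+W\not\succ0\}$. It shows that whp $G(\sigma)\succ0$ at every global minimizer. Also $\sigma_i\ge\chi+2b>s_1>0$. \qed

\subsection{Proof of part (ii) when $kh^4\le4-\ve$}

Here $k\to\infty$, $h\to0$ and $\tau\le2k^{-1/2}$. We use the level $c_0H$. By \eqref{p0}, the total mass is $\exp\{o(nk^{-3/2})\}$. By Theorem \ref{th:dual}(b), we must exclude $G(\sigma)\succeq0$.

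Fix a small constant $\eta\le\ve/32$ and put $w_0=-\eta k^{-1/2}$. By \eqref{expand}, $\psi_T'(w_0)\ge|w_0|$, and $\psi_T\ge S-3\eta/k$ on $[w_0,0]$. Hence
\begin{equation}\label{weight}
n\int_0^{w_0}\psi_T\le n|w_0|\,(3\eta/k-S).
\end{equation}
If $S\ge4\eta/k$, this is at most $-\eta^2nk^{-3/2}$. Proposition \ref{pr:kr} excludes that case.

Suppose that $S<4\eta/k$, and put $\gamma=1/k-h^4/4-S$. Then
\[
\gamma\ge\ve/(8k),\qquad3\eta/k-S\le\gamma .
\]
Also $\gamma\to0$, since $\chi\to1$ and $g(0)\to1$. Let $A$ be the compression of $D(\tilde\rho)+\chi I$ to $x^\perp$. If $G(\sigma)\succeq0$, then $A$ plus the compression of $Q$ is positive semidefinite. We claim that, for an absolute constant $c_1>0$ and large $n$,
\begin{equation}\label{lowertail}
\Pr(A+W\succeq0)\le Cn^3\exp(-c_1n\gamma^{3/2}).
\end{equation}
The right side of \eqref{weight} is at most $\eta\sqrt{8/\ve}\;n\gamma^{3/2}$. So, for small $\eta$, the claim and Proposition \ref{pr:kr} finish the proof.

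To prove \eqref{lowertail}, note that $g_A(\chi+w)=g(w)+O(1/n)$ by interlacing. For $|w|=O(\sqrt\gamma)$ and $s=\chi+t+w$, formula \eqref{expand} therefore gives
\[
s-g_{A+tI}(s)=t-\gamma-(w-h^2/2)^2+o(\gamma).
\]
Consider the six values
\[
t=(1+j\ell)\gamma,\qquad j\in\{1,2,3\},\qquad\ell\in\{1,10^{-4}\}.
\]
For each, let $s_2=\chi+t+h^2/2$, and let $s_1$ be the root of $s=g_{A+tI}(s)$ to the left of $s_2$. Then $s_2-s_1\sim\sqrt{t-\gamma}$. Concavity gives $1-g'_{A+tI}(s_1)\ge c\sqrt\gamma$. So Lemma \ref{le:edge} applies to $A+tI$, with $\Delta\sim\frac23n(t-\gamma)^{3/2}$. Moreover, $\Phi_{A+tI}(s_2)$ equals an affine function $L(t)$ plus $nt^2/2=o(n\gamma^{3/2})$.

Put $F(t)=\log\det(A+W+tI)$ and fix a small absolute constant $\theta>0$. By Lemma \ref{le:edge}(b), outside an event whose probability is bounded as in \eqref{lowertail},
\[
\bigl|F(t)-L(t)+\tfrac23n(t-\gamma)^{3/2}\bigr|\le\theta n\gamma^{3/2}
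\]
at all six points. Take second differences, and put $c_2=\frac23(1-2^{5/2}+3^{3/2})>0$. For each $\ell$ we obtain a point $t_\ell\in[\gamma,4\gamma]$ with
\[
\tfrac12c_2n(\ell\gamma)^{-1/2}\le-F''(t_\ell)\le\tfrac32c_2n(\ell\gamma)^{-1/2}.
\]
These two values differ by a factor of at least $100/3$. But if $A+W\succeq0$, then $-F''(t)=\tr(A+W+tI)^{-2}$ varies by a factor of at most $16$ on $[\gamma,4\gamma]$. This proves \eqref{lowertail}. \qed

\subsection{Proof of part (ii) when $J\le(1-\ve)\log m$}

By the previous case we may assume $kh^4\ge1$. Then \eqref{regular} gives $kH\le\log n$ for large $n$. Put $b=1/(100k\tau H)$, so that $1/(200kh^2)\le b\le1$ and $b=o(H)$.

\medskip\noindent
\emph{1) Whp some $\rho_i<b$.}
For $y_i\sim N(f_i,I_k)$,
\[
\Pr(\|y_i\|<b\sqrt k)\ge e^{-Ck}b^ke^{-k(h+b)^2/2}\ge e^{-J-O(kH)}\ge m^{-1+\ve/2}.
\]
Hence $\nu_b\{\min_i\rho_i\ge b\}\le\exp(-m^{\ve/2})$. Now apply Proposition \ref{pr:kr} at level $b$, with $w=0$.

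\medskip
For the rest of the proof we use the level $c_0H$, and we put $t=1/(10kH)$. By \eqref{p0}, the total mass is $e^{o(nt^2)}$. Note that $t\ge1/(10\log n)$.

\medskip\noindent
\emph{2) Whp $S\le2t$.}
Suppose $S>2t$, and take $w=-2t$. Since $\psi_T'\le1$, we have $\int_0^w\psi_T\le-2t^2$. Also $\psi_T'(w)\ge\tau/4$. Proposition \ref{pr:kr} excludes this case.

\medskip\noindent
\emph{3) The small multiplier destroys semidefiniteness.}
Let $A$ be the compression of $D(\sigma)$ to $x^\perp$. Take a unit vector in a block with $\rho_i<b$ and project it onto $x^\perp$. Its Rayleigh quotient shows that
\[
\lambda_{\min}(A)\le\chi+b+O(H/m)\le\chi+2b .
\]
For $s=\chi+w<\lambda_{\min}(A)$, interlacing gives $g_A(s)\ge g(w)-O(1/n)$. By concavity, \eqref{expand} and \eqref{regular},
\[
\psi(w)\le\psi(0)+6\tau b\le(2-10+0.6+o(1))\,t .
\]
Consequently
\begin{equation}\label{noroot}
s-g_A(s)\le-6t\qquad\text{for all }s<\lambda_{\min}(A).
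\end{equation}
We deduce that $\Pr(A+W\succeq0)\le e^{-nt^2/4}$. Proposition \ref{pr:kr} with $w=0$ then completes the proof.

Suppose that this bound fails. By concentration, $\E\lambda_{\min}(A+W)\ge-t$, and so $\lambda_{\min}(A+W)\ge-2t$ except with probability $e^{-nt^2/4}$. We derive Pastur's equation \cite{Pa} to contradict \eqref{noroot}.

Take $A=\mathrm{diag}(A_j)$ and $R=(A+W+(3t+\mathrm i/n)I)^{-1}$. Always $\|R\|\le n$, and outside the exceptional event $\|R\|\le1/t$. Gaussian integration by parts gives
\[
1=(A_j+3t+\mathrm i/n)\,\E R_{jj}-\frac1n\E[R_{jj}\tr R]-\frac1n\E(R^2)_{jj}.
\]
By the Gaussian Poincar\'e inequality, $n^{-1}\tr R$ has variance $O(n^{-2}t^{-4})$. Also $|\operatorname{Im}R_{jj}|\le\|R\|^2/n$. With $r_j=\operatorname{Re}\E R_{jj}$ and $s=n^{-1}\sum_jr_j-3t$, we get
\[
(A_j-s)\,r_j=1+O(n^{-1}t^{-3})\qquad\text{for all }j .
\]
Here $r_j\ge-ne^{-nt^2/4}$ and $s-A_j\le C/t$, so necessarily $A_j>s$ for all $j$. Dividing by $A_j-s$ and summing gives $s-g_A(s)=-3t+O(n^{-1}t^{-4})$. This contradicts \eqref{noroot}. \qed

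\section{Examples}

The following examples are consequences of Theorem \ref{th:main}, all under \eqref{model}.

\medskip\noindent
{\bf Example 1} (Large blocks). Let
\[
\frac{(2+\ve)\log n}{\log\log n}\le k\ll\Bigl(\frac n{\log n}\Bigr)^{2/3}.
\]
If $kh^4\ge4$, then $J\ge\frac k2\log k\ge(1+\ve/3)\log m$ for large $n$. So the threshold is
\[
h_c=\sqrt2\,(m/n)^{1/4}.
\]
Whp the existence condition holds for $h\ge(1+\ve)h_c$, and the gap is positive for $0\le h\le(1-\ve)h_c$. A perturbation that tends to zero thus gives an exact concave dual with as many as $n/\log n$ spherical constraints.

The perturbation has a price in accuracy. If $h\to0$ and $h\ge(1+\ve)h_c$, then \eqref{chirho}, \eqref{rhoest} and \eqref{muest} show that the perturbed solution has $x^TQx/n=-2+(1+o(1))h^2$. By Lemma \ref{le:one}, the unperturbed minimum is $-2+o(h^2)$. The loss per variable is therefore at least $2/\sqrt k$ whp.

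\medskip\noindent
{\bf Example 2} (Intermediate blocks). Let $k\sim c\log n/\log\log n$ with $1<c<2$, and let $h=k^{-\beta}$ with $0<\beta<1/4$. Then $J\sim c(1-2\beta)\log m$. Whp the existence condition holds if $\beta<(c-1)/(2c)$, and the gap is positive if $\beta>(c-1)/(2c)$. Here the threshold is set by the least favorable block.

\medskip\noindent
{\bf Example 3} (Fixed blocks). Let $k$ be fixed, as in a von Mises constraint, and let $h\to\infty$. Then $J\sim kh^2/2$, and the threshold is
\[
h_c=\sqrt{2\log m/k}.
\]
Even a load that grows without bound leaves a positive gap whp if $h\le(1-\ve)h_c$.

\section{Concluding remarks}

For the Gaussian data \eqref{model}, an arbitrarily small linear perturbation restores the existence condition for $o(n^{1/3})$ spheres. For $m\gg n^{1/3}(\log n)^{2/3}$ and $k+h\to\infty$, the perturbation must exceed the explicit threshold of Theorem \ref{th:main}.

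Two ranges are not covered. One is the window where $m$ lies between the orders $n^{1/3}$ and $n^{1/3}(\log n)^{2/3}$. The other is the case where $k$ and $h$ both stay bounded, in which we expect a positive gap but have not proved it. The proofs also use that $Q$ is Gaussian, that $f$ is independent of $Q$, and that its blocks have equal length. Perturbations computed from $Q$, such as the eigenvector used in \cite{CG}, may have a different threshold.

\end{document}
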